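\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\diag}{\operatorname{diag}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bpi}{\boldsymbol{\pi}}
\newcommand{\E}{\mathbb{E}}

\title{A short proof of identifiability for the\\
GTR+$\Gamma$ model of molecular evolution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the GTR+$\Gamma$ model, each site of a biological sequence evolves
along a tree by a reversible Markov process, run at a random
Gamma-distributed rate. Allman, An\'e and Rhodes proved that the
distributions of triples of taxa identify this model for generic
parameters, and for all parameters when there are four states. We give
a short proof of their theorem. If two different shape parameters
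produced the same distribution, then the binomial series would express
zero as a sum of non-negative terms, one of them positive. The argument
has no exceptional cases once there are three states, so it also gives
identifiability for all parameters of the 20-state protein model. A
brief calculation settles the case of two states.
\end{abstract}

\section{Introduction}

Statistical phylogenetics seeks to recover an evolutionary tree from
sequences observed at its leaves. Since the sites of a sequence do not
all change at the same speed, the standard general time-reversible
(GTR) substitution process is usually combined with a Gamma
distribution of rates, whose shape parameter $\alpha$ is unknown. The
tree and the numerical parameters of this GTR+$\Gamma$ model can be
estimated consistently only if they are \emph{identifiable}, that is,
determined by the distribution of states at the leaves. This is not
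automatic: with unrestricted rate distributions, even the tree can fail
to be identifiable \cite{SSH}.

\smallskip

Allman, An\'e and Rhodes \cite[Theorem 1]{AAR} showed that the
distributions of triples of taxa identify the $\kappa$-state
GTR+$\Gamma$ model for generic parameters, and for all parameters if
$\kappa=4$. The difficulty lies in determining $\alpha$. They do so by
a convexity argument, which applies when one of certain cubic
expressions in the eigenvectors of the rate matrix is non-zero. For
$\kappa=4$ they then classify the eigenvector matrices for which all
these expressions vanish, prove eigenvalue inequalities for each
resulting family, and adapt the convexity argument to each family.

Another line of work, begun by Rogers \cite{Rog}, uses only pairs of
taxa. Wu and Susko \cite{WS} showed that pairs identify GTR+$\Gamma$
under non-degeneracy hypotheses. Chai and Housworth \cite{CH} closed a
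gap in Rogers' argument that was pointed out in \cite{AAR}, obtaining
generic identifiability even when invariable sites are allowed. Pairs
cannot yield a statement about all parameters, however, since Steel
\cite{St} found different trees and shape parameters with identical
pairwise distributions.

\medskip

Here we give a short proof of the following.

\begin{theorem}\label{thm:main}
Consider the $\kappa$-state GTR+$\Gamma$ model on trees with at least
three taxa. Suppose that $\kappa\ge3$, or that $\kappa=2$ and the
stationary distribution is not $(1/2,1/2)$. Then the joint
distributions of triples of taxa determine the tree and all numerical
parameters.
\end{theorem}

This contains both assertions of \cite[Theorem 1]{AAR}. The only
parameters left out are those of the symmetric 2-state model, which
are non-generic in the sense of that paper, and for which the
conclusion is false (Remark \ref{rem:cfn}). We know of no earlier proof
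covering all parameters for every $\kappa\ge3$.

The idea is to view three taxa as a single Markov chain on triples of
states, started at a triple $(i,i,i)$. This chain changes one
coordinate at a time, so it cannot reach $(1,2,3)$ in one jump. If two
shape parameters gave the same distribution, the generator of one
chain would act on the initial distribution as a shifted fractional
power of the generator of the other. But such a fractional power
\emph{can} reach $(1,2,3)$ in one jump. This observation replaces the
genericity condition, the classification and the eigenvalue
inequalities.

\medskip

Several ingredients are borrowed. The reduction to three taxa and the
use of eigenvectors in Section \ref{sec:alg} follow \cite{AAR}, and our
treatment of $\kappa=2$ is a variant of the convexity argument there.
Comparing two models by composing one moment generating function with
the inverse of the other goes back to \cite{Rog}. Markov chains on
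tuples of states appear in phylogenetics in, for example,
\cite{BJSS,Br}. The sign pattern of a fractional power is classical,
both for $M$-matrices \cite{An,FS} and as an instance of Bochner's
subordination \cite{SSV}. Our contribution is to use that sign pattern
to identify $\alpha$. We prove what we need from these sources; the one
result we quote is that a tree is determined by its leaf-to-leaf
distances.

Section \ref{sec:prelim} sets up the model and reduces the theorem to
finding $\alpha$ from three taxa. Section \ref{sec:alg} derives an
identity between any two models with the same distribution. From it we
deduce the theorem for $\kappa\ge3$ in Section \ref{sec:three}, and for
$\kappa=2$ in Section \ref{sec:two}. Section \ref{sec:open} records
two questions the method leaves unanswered.

\section{Preliminaries}\label{sec:prelim}

\subsection{The GTR+$\Gamma$ substitution model}

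We use the parameter space of \cite{AAR}. With states
$[\kappa]=\{1,\dots,\kappa\}$, a choice of parameters consists of:

\begin{enumerate}
\item An unrooted tree $T$ without vertices of degree 2, whose leaves
are labeled by the taxa.

\item Edge lengths $t_e\ge0$, positive on internal edges, such that
the path between any two distinct taxa $a,b$ has length $d_{ab}>0$.

\item A probability vector $\bpi=(\pi_1,\dots,\pi_\kappa)$ with
positive entries.

\item A rate matrix $Q=(q_{ij})$ with positive off-diagonal entries
and zero row sums, such that $\diag(\bpi)Q$ is symmetric. We fix its
scale by requiring $\diag(\bpi)Q$ to have trace $-1$.

\item A shape parameter $\alpha>0$.
\end{enumerate}

A site first draws a rate $r$ from the Gamma distribution with shape
$\alpha$ and mean 1. The state at a root vertex is then drawn from
$\bpi$, and passed along each edge $e$ by the transition matrix
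$e^{rt_eQ}$. Only the states at the leaves are observed. By
reversibility, any vertex may serve as the root.

\subsection{Diagonalization and the moment generating function}

Let $A=V\diag(y_i)V^{-1}$ be a real diagonalizable matrix, and $f$ a
function defined on its eigenvalues. As usual, $f(A)$ denotes
$V\diag(f(y_i))V^{-1}$, so that $Aw=yw$ implies $f(A)w=f(y)w$. All
non-integer powers of matrices are meant in this sense. The Gamma
distribution satisfies $\E(e^{ry})=(1-y/\alpha)^{-\alpha}$ for
$y\le0$. Hence, if all $y_i\le0$,
\begin{equation}\label{eq:mgf}
\E(e^{rA})=(I-A/\alpha)^{-\alpha}.
\end{equation}

The matrix $Q$ is similar to the symmetric matrix
$\diag(\bpi)^{1/2}Q\diag(\bpi)^{-1/2}$, so it has a basis of real
eigenvectors. Its eigenvalues are non-positive, because $e^Q$ is
stochastic. By \eqref{eq:mgf}, the joint distribution of the states at
two taxa $a,b$ is therefore
\begin{equation}\label{eq:pair}
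\diag(\bpi)\,(I-d_{ab}Q/\alpha)^{-\alpha}.
\end{equation}

\subsection{Reduction to the shape parameter on a 3-taxon tree}

From now on, fix two choices of parameters that give the same
distribution on every triple of taxa. We mark the second by primes,
order the two so that $\alpha\le\alpha'$, and set
$$p=\alpha/\alpha'\in(0,1].$$
The 1-taxon marginals give $\bpi=\bpi'$. Equating the 2-taxon marginals
\eqref{eq:pair}, cancelling $\diag(\bpi)$, and raising both sides to
the power $-1/\alpha'$ gives
\begin{equation}\label{eq:pairs}
(I-d_{ab}Q/\alpha)^{p}=I-d'_{ab}Q'/\alpha'
\qquad\text{for all taxa } a\ne b.
\end{equation}

\begin{lemma}\label{lem:reduce}
If $p=1$, the two choices of parameters coincide.
\end{lemma}

\begin{proof}
In this case \eqref{eq:pairs} says $d_{ab}Q=d'_{ab}Q'$. Multiplying by
$\diag(\bpi)$ and taking traces gives $d_{ab}=d'_{ab}$ for all
$a\ne b$, and then $Q=Q'$. A leaf-labeled tree with positive edge
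lengths and no vertices of degree 2 is determined, together with its
edge lengths, by the distances between its leaves
\cite[Section 7.1]{SS}. To allow for pendant edges of length 0, apply
this after adding 1 to every pendant edge length in both trees.
\end{proof}

It remains to rule out $p<1$, and one triple of taxa $a,b,c$ will
suffice. Root $T$ at the vertex where the paths between these taxa
meet, and let $t_a,t_b,t_c$ be its distances to them. At most one of
these is zero, so we may name the taxa so that $t_b,t_c>0$. Let
$t'_a,t'_b,t'_c$ be the corresponding distances in $T'$.

\section{Algebraic arguments}\label{sec:alg}

We write distributions on $[\kappa]^3$ as row vectors. Let $\delta$ be
the one with $\delta(i,i,i)=\pi_i$ and all other entries zero, and
define the $\kappa^3\times\kappa^3$ matrix
$$G=\frac1\alpha\bigl(t_a\,Q\otimes I\otimes I
+t_b\,I\otimes Q\otimes I+t_c\,I\otimes I\otimes Q\bigr).$$
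This matrix has zero row sums and non-negative off-diagonal entries,
and its entry vanishes at any two triples that differ in more than one
coordinate. Tensor products of eigenvectors of $Q$ diagonalize it,
with non-positive eigenvalues. The same is true of the matrix $G'$
built from the primed parameters.

The three summands of $G$ commute. So, given the rate $r$, the states
at $a,b,c$ have distribution
$$\delta\,\bigl(e^{rt_aQ}\otimes e^{rt_bQ}\otimes e^{rt_cQ}\bigr)
=\delta\,e^{r\alpha G}.$$
Averaging over $r$ by \eqref{eq:mgf}, the equality of the two 3-taxon
distributions becomes
\begin{equation}\label{eq:triple}
\delta\,(I-G)^{-\alpha}=\delta\,(I-G')^{-\alpha'}.
\end{equation}
Although this is only an equality of vectors, we may still raise the
matrices in it to the power $-1/\alpha'$.

\begin{proposition}\label{prop:key}
$\delta\,(I-G)^p=\delta\,(I-G')$.
\end{proposition}

\begin{proof}
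Let $u_1,\dots,u_\kappa$ be a basis of eigenvectors of $Q$. By
\eqref{eq:pairs} they are also eigenvectors of $Q'$. The vectors
$w=u_i\otimes u_j\otimes u_k$ thus form a basis of common eigenvectors
of $G$ and $G'$. If $Gw=-xw$ and $G'w=-x'w$, then multiplying
\eqref{eq:triple} by $w$ gives
$(1+x)^{-\alpha}\,\delta w=(1+x')^{-\alpha'}\,\delta w$. Therefore
\begin{equation}\label{eq:scalar}
\delta w=0\qquad\text{or}\qquad(1+x)^p=1+x'.
\end{equation}
In either case $\delta(I-G)^pw=\delta(I-G')w$.
\end{proof}

\section{Identifiability for all parameters ($\kappa\ge3$)}
\label{sec:three}

We now compare a single entry of the two sides of Proposition
\ref{prop:key}.

\begin{proof}[Proof of Theorem \ref{thm:main} for $\kappa\ge3$]
Suppose $p<1$. Then for $|z|<1$,
$$(1-z)^p=1-\sum_{m\ge1}c_mz^m,\qquad
c_m=\frac{p}{m!}\prod_{l=1}^{m-1}(l-p)>0.$$
Choose $s>1$ so large that $N=\bigl((s-1)I+G\bigr)/s$ has non-negative
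entries. The rows of $N$ sum to $1-1/s$, so its eigenvalues have
modulus less than 1 and the series applies to $N$. Since $I-G=s(I-N)$,
Proposition \ref{prop:key} reads
$$s^p\Bigl(\delta-\sum_{m\ge1}c_m\,\delta N^m\Bigr)=\delta-\delta G'.$$

The triple $(1,2,3)$ differs from every $(i,i,i)$ in at least two
coordinates, so both $\delta$ and $\delta G'$ vanish there. Hence
$$\sum_{m\ge1}c_m\,(\delta N^m)(1,2,3)=0.$$
Every term of this sum is non-negative. But the path
$(1,1,1)\to(1,2,1)\to(1,2,3)$ shows that
$$(\delta N^2)(1,2,3)\ \ge\
\pi_1\cdot\frac{t_b\,q_{12}}{\alpha s}\cdot\frac{t_c\,q_{13}}{\alpha s}
\ >\ 0,$$
a contradiction. So $p=1$, and Lemma \ref{lem:reduce} completes the
proof.
\end{proof}

\section{Identifiability in the binary case ($\kappa=2$)}
\label{sec:two}

With two states there is no triple $(1,2,3)$. However, $Q$ now has only
one non-zero eigenvalue, and we can use \eqref{eq:scalar} directly.

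\begin{proof}[Proof of Theorem \ref{thm:main} for $\kappa=2$]
Reversibility and the normalization force
$$Q=Q'=\lambda\begin{pmatrix}-\pi_2&\pi_2\\ \pi_1&-\pi_1\end{pmatrix},
\qquad\lambda=\frac1{2\pi_1\pi_2}.$$
This matrix has eigenvectors $\one=(1,1)^T$ and $u=(\pi_2,-\pi_1)^T$,
with eigenvalues $0$ and $-\lambda$. Thus
$$\one\otimes u\otimes u,\qquad u\otimes\one\otimes u,\qquad
u\otimes u\otimes\one,\qquad u\otimes u\otimes u$$
are eigenvectors of $-G$, with eigenvalues
$$(x_1,x_2,x_3,x)=\frac{\lambda}{\alpha}\,
(t_b+t_c,\ t_a+t_c,\ t_a+t_b,\ t_a+t_b+t_c).$$
These satisfy $0<x_i\le x$ and $x_1+x_2+x_3=2x$, and likewise with
primes. For the first three vectors $\delta w=\pi_1\pi_2$, and for the
last $\delta w=\pi_1\pi_2(\pi_2-\pi_1)$. Since $\pi_1\ne\pi_2$, none of
these is zero. So \eqref{eq:scalar} gives $x'_i=\phi(x_i)$ and
$x'=\phi(x)$, where $\phi(y)=(1+y)^p-1$.

If $p<1$, then $\phi$ is strictly concave with $\phi(0)=0$. Hence
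$x'_i\ge(x_i/x)\,x'$, with strict inequality for the smallest $x_i$,
which is less than $x$. Summing over $i$ gives $2x'>2x'$. So $p=1$, and
Lemma \ref{lem:reduce} applies.
\end{proof}

\begin{remark}\label{rem:cfn}
For $\kappa=2$, the genericity condition of \cite[Theorem 2]{AAR} is
$\delta(u\otimes u\otimes u)\ne0$, which is exactly our hypothesis
$\pi_1\ne\pi_2$. As observed there, it cannot be dropped. If
$\bpi=(1/2,1/2)$, then $\delta w=0$ for each basis vector $w$ with an
odd number of factors $u$. On the 3-taxon tree with all edges of length
$t$, the distribution then depends only on
$(1+2\lambda t/\alpha)^{-\alpha}$. For every $\alpha$, this takes each
value in $(0,1)$ as $t$ varies.
\end{remark}

\section{Open problems}\label{sec:open}

The argument rests on one property of the Gamma family: composing one
moment generating function with the inverse of another gives, up to
affine changes of variable, a power $(1-z)^p$, whose non-constant
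Taylor coefficients all have the same sign. Which other families of
rate distributions admit a similar argument? Our proof does not address
the discretized Gamma distributions used in software \cite{Ya}.

Nor does it treat invariable sites, for which Theorem \ref{thm:main}
cannot hold as stated. A Jukes--Cantor distribution on three taxa has
only four degrees of freedom, while the edge lengths, the shape and the
proportion of invariable sites make five parameters. It would be
interesting to know whether a sign argument on four or more taxa can
shorten the proof of the results in \cite{CH}.

\end{document}
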